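# BALI: High-Dimensional Inference for Leading Sparse Layers without Low Rank or a Sparse Inverse Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased confidence intervals for a sparse singular vector, principal component or canonical direction have relied on structure in the rest of the model, such as low rank, sparsity of every layer, or a sparse inverse Hessian. We show that root-$n$ inference needs none of these. We assume independent sub-Gaussian observations, bounded spectra, and eigengaps bounded away from zero for the first $k$ layers, with $k$ fixed. It then suffices that the $k$th layer has $s$ nonzero entries out of $N$ with $s\log(Nn)=o(\sqrt n)$, and that the earlier layers are sparse enough to be estimated consistently. The later layers may be dense and unlimited in number, and the covariance matrices may be dense. In multi-response regression, the result applies to layers with uncorrelated latent factors, or to the ordinary singular value decomposition if the design covariance is known. Our method, balanced layer inference (BALI), learns the bias correction by sequential balancing and does not need a consistent estimate of the inverse Hessian. For $s\le N^{1/2-\epsilon}$, $N\ge n^{\epsilon}$ and $s\log N=o(n)$, we prove that the minimax interval length is of order $n^{-1/2}+s\log N/n$. The classical asymptotic variance is attained when the ideal correction is weakly sparse, and it is unattainable in general.

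## 1 Introduction

When many responses are predicted from one set of features, a fitted model is easiest to interpret as a few pathways, each linking a small group of features to a small group of responses. The usual starting point is the multi-response regression model

$$Y=XC^*+E,\tag{1}$$

with $n$ observations, $p$ features and $q$ responses, where $p$ and $q$ may greatly exceed $n$. A singular value decomposition (SVD) writes $C^*=\sum_iu_i^*v_i^{*T}$, and the nonzero entries of the $k$th layer $(u_k^*,v_k^*)$ describe the $k$th pathway. Sparse principal component analysis (PCA) and sparse canonical correlation analysis (CCA) pose the same problem for covariance matrices.

Estimation of sparse layers is well developed; see Mishra et al. (2017) and Uematsu et al. (2019) for model (1). In PCA and CCA, the leading sparse layers can be estimated at the optimal rate with no sparsity in the remaining layers or the covariance matrices (Vu and Lei, 2013; Gao et al., 2015).

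Inference has required much more. Debiasing corrects an initial estimate by the product of an inverse Hessian and a score (Zhang and Zhang, 2014; van de Geer et al., 2014; Chernozhukov et al., 2018). For one layer, this inverse involves all the other layers. Janková and van de Geer (2021) treat the first principal component assuming that the inverse has sparse columns. Laha et al. (2023) treat the leading canonical directions under structural restrictions on the covariance matrices. The SOFARI method of Zheng et al. (2023) reaches every layer of (1) by building a nearly orthogonal score on the Stiefel manifold. It assumes a known rank, sparsity of all layers, a row-sparse approximate inverse of the design covariance, and nearly uncorrelated latent factors. Zheng et al. (2025) give a companion method for the right factors. Results that use no sparsity instead restrict the effective dimension relative to the sample size and signal strength (Koltchinskii et al., 2020; Agterberg, 2023).

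These assumptions concern parts of the model that the analyst has no reason to expect to be sparse. A few clear pathways may well sit on top of many weak and diffuse ones. In single-response regression, Javanmard and Montanari (2014) avoid sparsity of the inverse by approximately inverting the sample Hessian and conditioning on the design. That argument does not carry over to a latent layer, because the Hessian contains the same noise as the score. Sample splitting restores independence, but the correction must then invert the *population* Hessian, whose inverse may be impossible to estimate.

This paper resolves the difficulty by showing that the population equation for the correction can be solved to entrywise accuracy $\sqrt{\log(Nn)/n}$, even when its exact solution is not estimable. Here $N$ is the total dimension. For independent sub-Gaussian observations with bounded spectra and fixed eigengaps, we obtain four results.

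1. Root-$n$ intervals exist for smooth functionals of the $k$th layer when its sparsity is $o\{\sqrt n/\log(Nn)\}$ and that of the earlier layers is $o\{n/\log(Nn)\}$. The rank and the later layers are unrestricted (Theorem 1).
2. If the first $k$ layers are $s$-sparse, with $s\le N^{1/2-\epsilon}$, $N\ge n^\epsilon$ and $s\log N=o(n)$, the minimax length is of order $n^{-1/2}+s\log N/n$. Assuming that all nuisance parameters are $O(s)$-sparse does not improve this rate (Theorem 3).
3. The classical variance is attained if the ideal correction is weakly sparse (Theorem 2). Without such a condition no estimator attains it uniformly, already in Gaussian PCA with $N\gg n^2$ (Theorem 4).
4. For the ordinary SVD of $C^*$, our theory needs either a known design covariance or factor correlations of order $o(n^{-1/2})$. With unknown covariance, $p\gg n$ and a dense second layer, correlations of larger order than $n^{-1/2}$ rule out root-$n$ intervals (Theorem 5).

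Our main tool comes from online learning. It combines approachability (Blackwell, 1956; Cesa-Bianchi and Lugosi, 2003) with the hyperbolic cosine potential of Spencer (1977). Sequentially chosen debiasing weights were used by Deshpande et al. (2018, 2023) to handle adaptively collected data. Our use of them is to remove structural assumptions on the Hessian.

Section 2 presents the method, Section 3 its theory and the lower bounds, and Section 4 its limitations. All proofs are in the Supplementary Material.

## 2 High-dimensional balanced inference

### 2.1 Latent layers as eigenpairs

Let $z_1,\dots,z_n$ be independent copies of a centered random vector $z$. Let $A(z)$ and $B(z)$ be symmetric $N\times N$ matrices with means $A$ and $B\succ0$. The layers are the solutions of

$$A\beta_i=\lambda_iB\beta_i,\qquad \beta_i^TB\beta_j=1\{i=j\},\qquad\lambda_1\ge\dots\ge\lambda_N.$$

When $z=(x,y)\in\mathbb R^p\times\mathbb R^q$, we put $N=p+q$, $\Sigma=\mathbb E\,xx^T$ and $C^*=\Sigma^{-1}\mathbb E\,xy^T$, and we consider layers $k\le\operatorname{rank}(C^*)$. Write $\mathcal S(G)=\begin{pmatrix}0&G\\G^T&0\end{pmatrix}$.

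**Example 1 (Regression with orthogonal factors).** Take $A(z)=\mathcal S(xy^T)$ and $B(z)=\operatorname{diag}(xx^T,I_q)$. Let $\lambda_k$ and $v_k^*$ be the $k$th singular value and right singular vector of $\Sigma^{1/2}C^*$, and let $u_k^*=C^*v_k^*$. Then $\beta_k=(u_k^*/\lambda_k,v_k^*)/\sqrt2$, and the latent factors $x^Tu_i^*$ are uncorrelated. Neither $\Sigma$ nor the error covariance is assumed known.

**Example 2 (Regression with correlated factors).** If $\Sigma$ is known, take $A(z)=\mathcal S(\Sigma^{-1}xy^T)$ and $B(z)=I_N$. The layers are those of the ordinary SVD of $C^*$, and $\beta_k$ has the same form as above.

**Example 3 (PCA).** Take $A(z)=zz^T$ and $B(z)=I_N$.

**Example 4 (CCA).** Take $A(z)=\mathcal S(xy^T)$ and $B(z)=\operatorname{diag}(xx^T,yy^T)$.

Our target is $\theta=f(\xi^*)$, where $\xi^*=(\beta_k,\lambda_k)$ and $f$ is smooth. This includes $a^Tu_k^*$ and $a^Tv_k^*$ for any unit vector $a$, sparse or not, and $\|u_k^*\|_2^2$.

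### 2.2 Bias correction by sequential balancing

For $\xi=(\beta,\lambda)$, define the score and its Jacobian

$$\psi(z;\xi)=\begin{pmatrix}\{\lambda B(z)-A(z)\}\beta\\ \{\beta^TB(z)\beta-1\}/2\end{pmatrix},\qquad J(z;\xi)=\begin{pmatrix}\lambda B(z)-A(z)&B(z)\beta\\ \beta^TB(z)&0\end{pmatrix},$$

with means $\psi(\xi)$ and $J(\xi)$. Then $\psi(\xi^*)=0$. The border of $J$ accounts for the constraint $\beta^TB\beta=1$, so that, as in Zheng et al. (2023), the upper left block needs to be inverted only along the manifold.

Given a pilot $\tilde\xi$, put $a=\nabla f(\tilde\xi)$ and $J=J(\tilde\xi)$. Subtracting a fresh-sample average of $w^T\psi(z;\tilde\xi)$ from $f(\tilde\xi)$ leaves the first-order bias $(a-Jw)^T(\tilde\xi-\xi^*)$. The ideal correction is

$$w^*=J(\xi^*)^{-1}\nabla f(\xi^*).$$

For a pilot that is accurate in $\ell_1$, however, any bounded $w$ with small $\|a-Jw\|_\infty$ will do.

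We find such a vector in one pass through independent copies $J_1,\dots,J_m$ of the random Jacobian. Given a step size $\tau$ and a rule $W$, start at $g_0=0$ and set

$$w_t=W\{\sinh(\tau g_{t-1})\},\qquad g_t=g_{t-1}+a-J_tw_t,\qquad\bar w=\frac1m\sum_{t=1}^mw_t,\tag{2}$$

where $\sinh$ acts on each coordinate. The vector $g_t$ records the imbalance accumulated so far.

**Proposition 1.** *Let $J_1,\dots,J_m$ be i.i.d. $d\times d$ matrices with mean $J$ and $\mathbb E\exp(|u^TJ_tv|/R)\le2$ for all unit $u,v$. Suppose that $\|a\|_2\le R$ and $\|W(\pi)\|_2\le R$ for all $\pi$. There is a constant $c$, depending only on $R$, such that for $0<\tau\le1/c$ each of the following holds with probability at least $1-2de^{-3m\tau^2}$.*

*(a) $\|a-J\bar w-g_m/m\|_\infty\le c\tau$.*

*(b) $\|g_m/m\|_\infty\le c\tau$, provided that*

$$\pi^T\{a-JW(\pi)\}\le R\tau\|\pi\|_1\quad\text{for all }\pi\in\mathbb R^d.\tag{3}$$

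Part (a) says that the observed imbalance certifies the population imbalance. Part (b) can be used without knowing $J$. For instance, if $J\succeq\kappa I$, then $W(\pi)=\kappa^{-1}\|a\|_2\,\pi/\|\pi\|_2$ makes the left side of (3) nonpositive. No sparsity is involved.

Our Jacobian is indefinite, because of the constraint and the earlier layers. Both can be handled by a low-rank map. For vectors $b_1,\dots,b_k$ and $h_1,\dots,h_k$, and $\pi=(\delta,\delta_0)\in\mathbb R^N\times\mathbb R$, define

$$P_{b,h}\,\pi=\Big(\delta-2\sum_{i<k}(h_i^T\delta)b_i+(\delta_0-h_k^T\delta)b_k,\ \ h_k^T\delta\Big).\tag{4}$$

**Proposition 2.** *Let $P^*$ be the map (4) with $b_i=\beta_i$ and $h_i=B\beta_i$. Under Conditions 1 and 2 in Section 3.1,*

$$\pi^TJ(\xi^*)P^*\pi\ge K^{-2}\|\pi\|_2^2\quad\text{for all }\pi.$$

*The operator norms of $P^*$ and $J(\xi^*)^{-1}$ are bounded in terms of $K$ and $k$.*

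This inequality survives small perturbations. The earlier layers therefore need only consistent estimates, and their errors do not enter the rate.

### 2.3 The BALI procedure

Split the sample into three auxiliary folds $I_1,I_2,I_3$ of size $m\le n/4$ and a main fold $I_0$ of size $n_0=n-3m$. Put

$$\tau=\{\log(Nn)/m\}^{1/2}.$$

The bounds $K$ and $s_0$ are those of Section 3.1. The tuning constants depend only on $K$ and $k$: $\epsilon_0$ is sufficiently small, and $c_0,c_1,c_2,c_3$ are chosen sufficiently large in that order. In each step, $\hat A$, $\hat B$ and $\hat J$ denote averages over the data used in that step.

**Step 1 (Rough estimates).** Divide $I_1$ into $k$ blocks of nearly equal size. For $i=1,\dots,k$, use block $i$ to maximize

$$\Big\langle\hat A-3K^2\sum_{j<i}\hat Bb_jb_j^T\hat B,\ F\Big\rangle\quad\text{subject to }F\in\mathcal F,\ \langle\hat B,F\rangle=1.$$

Let $b_ib_i^T$ be the best rank-one approximation of the maximizer $\hat F$. At $i=k$, set $\ell=\langle\hat A,\hat F\rangle$. The set $\mathcal F$ is one of

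$$\mathcal F_1=\{bb^T:\|b\|_0\le s_0,\ \|b\|_2^2\le2K\},\qquad\mathcal F_2=\Big\{F\succeq0:\operatorname{tr}F\le2K,\ \sum_{i,j}|F_{ij}|\le2Ks_0\Big\}.$$

**Step 2 (Pilot and starting vector).** Use $I_2$. Write $\|r\|_*=\max\{\|r\|_\infty,\max_i|b_i^Tr|\}$, padding $b_i$ with a zero when $r\in\mathbb R^{N+1}$. Let $(\hat b,\tilde\lambda)$ minimize $\|b\|_1$ over pairs $(b,t)$ with

$$t\in\tau\mathbb Z,\qquad|t-\ell|\le\epsilon_0,\qquad b_k^T\hat Bb=1,\qquad\|(t\hat B-\hat A)b\|_*\le c_1\tau.\tag{5}$$

The pilot is $\tilde\xi=(\tilde\beta,\tilde\lambda)$, where $\tilde\beta=\hat b/(\hat b^T\hat B\hat b)^{1/2}$. Also let $(\tilde w,\tilde r)$ minimize $\tau\|w\|_1+\|r\|_2$ subject to

$$\|w\|_2\le c_0,\qquad\|\hat J(b_k,\ell)w-\nabla f(b_k,\ell)-r\|_*\le c_1\tau.\tag{6}$$

Let $\hat P$ be the map (4) with $h_i=\hat Bb_i$.

**Step 3 (Balancing).** On $I_3$, run (2) with $J_t=J(z_t;\tilde\xi)$, $a=\nabla f(\tilde\xi)$ and

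$$W(\pi)=\tilde w+\rho\,\hat P\pi/\|\hat P\pi\|_2\qquad(0/0=0).$$

Do this for each radius $\rho=2^{-i}c_2$ with $0\le i\le\log_2n$. Let $\hat w$ be the output $\bar w$ for the smallest radius that gives $\|g_m/m\|_\infty\le c_3\tau$.

**Step 4 (Correction).** Set

$$\hat\theta=f(\tilde\xi)-\frac1{n_0}\sum_{i\in I_0}\hat w^T\psi(z_i;\tilde\xi),$$

and let $\hat\nu^2$ be the empirical variance of the $n_0$ summands.

If a step has no solution, the output is arbitrary. Step 1 adapts the sparse eigenvector programs of Vu et al. (2013) and Gao et al. (2017), and (5) is a version of the Dantzig selector (Candès and Tao, 2007). With $\mathcal F=\mathcal F_2$, the procedure consists of polynomially many convex programs and explicit recursions. Program (6) matters only for efficiency, as Theorem 1 also holds with $\tilde w=0$.

## 3 Asymptotic properties of BALI

### 3.1 Technical conditions

The numbers $K\ge1$ and $k$ are fixed, and everything else may depend on $n$. Our results hold along every sequence of models satisfying their conditions, and hence uniformly. The sign of $\beta_i$ is chosen so that $b_i^T\beta_i\ge0$. The letters $c$ and $\kappa$ denote positive constants that do not depend on $n$ and may change between occurrences.

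**Condition 1.** For all unit $u,v$ and $G\in\{A,B\}$, $\mathbb E\exp\{|u^TG(z)v|/K\}\le2$. Moreover, $B\succeq K^{-1}I$.

**Condition 2.** $\lambda_i-\lambda_{i+1}\ge K^{-1}$ for $1\le i\le k$.

**Condition 3.** There is an $s$-sparse vector $\beta^\circ$ with $\|\beta_k-\beta^\circ\|_2\le\omega\le\tau$. Each $\beta_i$ with $i<k$ is within $\ell_2$ distance $o(1)$ of an $s_0$-sparse vector, where $s_0\ge s\ge1$. We require $s_0\tau^2\to0$ if $\mathcal F=\mathcal F_1$, and $s_0\tau\to0$ if $\mathcal F=\mathcal F_2$.

**Condition 4.** $\|\nabla f\|_2\le K$ and $\|\nabla^2f\|_{\rm op}\le K$ within unit distance of $\xi^*$.

Condition 1 holds in all four examples if $z$ is sub-Gaussian and the covariance matrices that appear in $B$ or are inverted have eigenvalues bounded below. Exact sparsity is the case $\omega=0$.

The allowance $\omega$ covers the strong orthogonality setting of Zheng et al. (2023), in population form. Let $(u_j,v_j)$ be the layers of the ordinary SVD of $C^*$, and put $\varrho^2=\sum_{j\ne k}(u_j^T\Sigma u_k)^2$. Then

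$$\|C^{*T}\Sigma C^*v_k-(u_k^T\Sigma u_k)v_k\|_2=\varrho.$$

Suppose that $\lambda_k^2$ is the eigenvalue of $C^{*T}\Sigma C^*$ nearest to $u_k^T\Sigma u_k$. By Condition 2, $(u_k,v_k)$ is then within $O(\varrho)$ of the $k$th layer of Example 1, up to sign. If it is sparse, we may take $\omega=O(\varrho)$.

### 3.2 Asymptotic theory of BALI

**Theorem 1 (Inference on a sparse layer).** *Under Conditions 1–4, let $\nu^2$ be the variance of $\hat w^T\psi(z;\tilde\xi)$ given the auxiliary folds. Then*

$$\sqrt{n_0}(\hat\theta-\theta)=H_n+T_n,$$

*where the Lévy distance between the conditional law of $H_n$ and $N(0,\nu^2)$ is $o_p(1)$. Moreover, $\hat\nu-\nu=o_p(1)$, and with probability tending to one,*

$$\nu\le c,\qquad|T_n|\le c\sqrt n\,(s\tau^2+\omega).$$

*If $\sqrt n(s\tau^2+\omega)\to0$, then for any fixed $\nu_0>0$ the interval*

$$\hat\theta\pm z_{\alpha/2}\max(\hat\nu,\nu_0)/\sqrt{n_0}$$

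*has coverage at least $1-\alpha-o(1)$. Its coverage tends to $1-\alpha$ if $\mathbb P(\nu\ge\nu_0)\to1$.*

Here $z_{\alpha/2}$ is the upper normal quantile, and the floor $\nu_0$ guards against functionals with degenerate variance.

For $m=\lfloor n/4\rfloor$ and $\omega=0$, the requirement is $s\log(Nn)=o(\sqrt n)$, where $s$ counts the nonzero entries of the target layer alone. The sample-splitting result of Zheng et al. (2023) has a condition of similar form, but it involves the total sparsity of all layers and of the approximate inverse. If the first $k$ layers all satisfy our requirement, one may use $\mathcal F_2$ with $s_0=\lceil\sqrt n/\log(Nn)\rceil$. The procedure then runs in polynomial time and does not use $s$.

**Corollary 1 (Simultaneous inference).** *Assume Conditions 1–3 with $m\asymp n$, $s\tau\to0$ and $\omega=O(n^{-1/2})$. Let $\hat\theta_j$ and $\hat\nu_j$ be the outputs for the coordinate $\beta_{k,j}$. With probability tending to one, for all $j\le N$,*

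$$|\hat\theta_j-\beta_{k,j}|\le\max(\hat\nu_j,\nu_0)\{3\log(Nn)/n_0\}^{1/2}\qquad\text{and}\qquad|\hat\theta_j-\beta_{k,j}|\le c\tau.$$

Thresholding at $c\tau$ therefore recovers the support of $\beta_k$ if its nonzero entries exceed $2c\tau$ in magnitude. No incoherence condition is needed.

Let $\nu^{*2}=\operatorname{Var}\{w^{*T}\psi(z;\xi^*)\}$. In fixed dimension, this is the asymptotic variance of the estimator based on the sample eigenpair. In Gaussian PCA with $\theta=a^T\beta_k$, it equals $\sum_{i\ne k}\lambda_i\lambda_k(a^T\beta_i)^2/(\lambda_i-\lambda_k)^2$ (Anderson, 1963).

**Theorem 2 (The classical variance).** *Assume Conditions 1–4, $m=o(n)$, $\sqrt n(s\tau^2+\omega)\to0$ and*

$$\sum_j\min(w_j^{*2},\tau^2)\to0.\tag{7}$$

*Then $\hat\nu-\nu^*=o_p(1)$ and*

$$\sqrt n(\hat\theta-\theta)=-n^{-1/2}\sum_{i=1}^nw^{*T}\psi(z_i;\xi^*)+o_p(1).$$

We call $w^*$ weakly sparse if (7) holds. This allows $o\{m/\log(Nn)\}$ nonzero entries, and $m/n$ may tend to zero arbitrarily slowly. The procedure does not need to know whether (7) holds.

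### 3.3 Lower bounds

Fix $\alpha\in(0,1/2)$. We call an interval *honest* over a class if its coverage is at least $1-\alpha-o(1)$ uniformly over that class. In this section $K$ is a sufficiently large constant. The proofs use Gaussian mixtures of the kind in Ren et al. (2015) and Cai and Guo (2017).

**Theorem 3 (Minimax length).** *Fix $\epsilon\in(0,1/2)$, and suppose that $4\le s\le N^{1/2-\epsilon}$, $N\ge n^\epsilon$ and $s\log N=o(n)$. Consider any of Examples 1–4, with $\min(p,q)>k$ where applicable and $\Sigma=I$ in Example 2. Let $\mathcal P$ consist of the Gaussian laws satisfying Conditions 1 and 2 for which $\beta_1,\dots,\beta_k$ are $s$-sparse. Then*

$$\max_j\ \inf_{\rm CI}\ \sup_{\mathcal P}\ \mathbb E\,{\rm length(CI)}\ \asymp\ \frac1{\sqrt n}+\frac{s\log N}n,$$

*where the infimum is over honest intervals for $|\beta_{k,j}|$. The lower bound persists if $\operatorname{Cov}(z)-I$ is required to have at most $s+2k$ nonzero rows.*

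In this range, the sparsity requirement of Theorem 1 is thus of the optimal order. Density of the nuisance parameters does affect the constant, as the next result shows.

**Theorem 4 (The classical variance is not always attainable).** *In Example 3, let $k=1$, $\theta=\beta_{1,2}+2\beta_{1,3}$ and $N/n^2\to\infty$. Consider the Gaussian laws satisfying Conditions 1 and 2 with $\|\beta_1\|_0\le3$, $\beta_{1,1}\ge1/2$ and $\nu^*\ge1$. There is no estimator for which $\sqrt n(\hat\theta-\theta)/\nu^*$ converges in distribution to $N(0,1)$ uniformly over this class.*

Finally, Examples 1 and 2 cannot be merged.

**Theorem 5 (The role of factor orthogonality).** *Let $q=2$ and $p\ge3$, and let $(u_i,v_i)$ be the layers of the ordinary SVD of $C^*$. Consider the Gaussian models (1) in which:*

- *the unknown design and error covariances have eigenvalues in $[1/2,2]$;*
- *the singular values of $C^*$ are within $1/4$ of $2$ and $1$;*
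- *$\|u_1\|_0\le2$ and $|u_1^T\Sigma u_2|\le\varrho$.*

*For all large $n$, every honest interval for $|u_{1,2}|$ has worst-case expected length at least $\kappa\min\{1,\varrho,\sqrt p/n\}$.*

For $p\gg n$, root-$n$ intervals over this class therefore require $\varrho=O(n^{-1/2})$. This is the scale of the strong orthogonality condition of Zheng et al. (2023).

## 4 Discussions

For a leading layer with a fixed eigengap, root-$n$ inference requires sparsity of that layer and consistent estimates of its predecessors. Low rank and sparsity of the inverse Hessian can be dropped, because a correction need only solve its defining equation entrywise.

Several limitations remain. We assume a random design, independent observations and bounded eigenvalues, so our results do not contain the fixed-design theory of Zheng et al. (2023), which also allows diverging singular values. Our tuning constants depend on $K$, and we have not studied their calibration or the numerical performance of the method. When (7) fails, Theorem 4 shows that the classical variance is not the right benchmark, and we do not know the optimal variance.

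# Supplementary Material

Condition 1 implies $\|A\|_{\rm op},\|B\|_{\rm op}\le K$, $|\lambda_i|\le K^2$ and $\|\beta_i\|_2^2\le K$. It also gives

$$\|J(\xi)-J(\xi')\|_{\rm op}\le2K\|\xi-\xi'\|_2.\tag{A.1}$$

For bounded $\xi,u,v$, the variables $u^TJ(z;\xi)v$ and $u^T\psi(z;\xi)$ have bounded sub-exponential norms. We write $\xi^\circ=(\beta^\circ,\lambda_k)$, and $P$ for the map (4) with the rough estimates $b_i$ and $h_i=Bb_i$. By Lemma 2, $\|P-P^*\|_{\rm op}=o_p(1)$.

## A Proofs of the main results

### A.1 Proof of Theorem 1

**Part 1: The correction is balanced.** Condition on $I_1$ and $I_2$, and put $J=J(\tilde\xi)$. By Lemmas 1–3, Proposition 2 and (A.1), with probability tending to one the pilot bounds of Lemma 3(a) hold, and for all $\pi$,

$$\pi^TJP\pi\ge\frac{\|\pi\|_2^2}{2K^2},\qquad\|P\pi\|_2\le c\|\pi\|_2,\qquad\|(\hat P-P)\pi\|_2\le c\tau\|\pi\|_1.$$

The last bound follows from $\max_i\|(\hat B-B)b_i\|_\infty\le c\tau$. We work on this event, which does not depend on $f$. There is then a constant $\kappa_1>0$ such that

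$$\pi^TJ\hat P\pi\ge\kappa_1\|\pi\|_2\|\hat P\pi\|_2>0\quad\text{whenever }0<\tau\|\pi\|_1\le\kappa_1\|\pi\|_2.\tag{A.2}$$

Let $D=\|a-J\tilde w\|_2$. It is bounded by a constant because $\|\tilde w\|_2\le c_0$, so we may choose $c_2\ge D/\kappa_1$. We verify (3) for each radius $\rho\in[D/\kappa_1,c_2]$. The case $\pi=0$ is trivial. If $\pi$ is as in (A.2), then

$$\pi^T\{a-JW(\pi)\}\le(D-\kappa_1\rho)\|\pi\|_2\le0.$$

Every other $\pi$ has $\|\pi\|_2<\tau\|\pi\|_1/\kappa_1$, and therefore

$$\pi^T\{a-JW(\pi)\}\le(D+c_2\|J\|_{\rm op})\|\pi\|_2\le c\tau\|\pi\|_1.$$

Apply Proposition 1 with $d=N+1$, using part (a) for all radii and part (b) for those just considered. Since $m\tau^2=\log(Nn)$, the total failure probability is at most

$$4(1+\log_2n)(N+1)(Nn)^{-3}.\tag{A.3}$$

Outside this event, and for $c_3$ large enough, every radius of at least $D/\kappa_1$ passes the check in Step 3. Part (a) applies to the selected radius. Hence

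$$\|a-J\hat w\|_\infty\le c\tau,\qquad\|\hat w\|_2\le c,\qquad\|\hat w-\tilde w\|_2\le2\max(D/\kappa_1,c_2/n).\tag{A.4}$$

**Part 2: The bias term.** Define

$$H_n=-n_0^{-1/2}\sum_{i\in I_0}\hat w^T\{\psi(z_i;\tilde\xi)-\psi(\tilde\xi)\},\qquad T_n=\sqrt{n_0}\{f(\tilde\xi)-\hat w^T\psi(\tilde\xi)-\theta\}.$$

Let $\pi=\tilde\xi-\xi^\circ$. Both $|f(\xi^\circ)-\theta|$ and $\|\psi(\xi^\circ)\|_2$ are at most $c\omega$. Taylor expansion at $\tilde\xi$, with Condition 4 and (A.1), gives

$$|f(\tilde\xi)-\theta-a^T\pi|+\|\psi(\tilde\xi)-J\pi\|_2\le c(\|\pi\|_2^2+\omega).$$

Since $J$ is symmetric, (A.4) and Lemma 3(a) yield

$$|T_n|/\sqrt{n_0}\le\|a-J\hat w\|_\infty\|\pi\|_1+c(\|\pi\|_2^2+\omega)\le c(s\tau^2+\omega).$$

**Part 3: The distribution term.** Given the auxiliary folds, the summands of $H_n$ are i.i.d. and centered, with bounded sub-exponential norm. Thus $\nu\le c$, and Chebyshev's inequality gives $\hat\nu^2-\nu^2=o_p(1)$. If $\nu\ge n^{-1/12}$, the Berry–Esseen theorem bounds the Kolmogorov distance to $N(0,\nu^2)$ by $cn^{-1/4}$. Otherwise both laws concentrate at zero. This proves the approximation in Lévy distance. The coverage statements follow because $\max(\hat\nu,\nu_0)$ is bounded away from zero. ∎

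### A.2 Proof of Corollary 1

The bound (A.3) still tends to zero after multiplication by $N$. So with probability tending to one, (A.4) holds for all $N$ coordinates, and each bias is at most $c(s\tau^2+\omega)=o(\tau)$.

Fix $j$, let $X$ be a centered summand, and put $L=\log(Nn)$ and $\bar\nu_j=\max(\nu_j,\nu_0)$. Then $\mathbb E|X|^r\le r!\,\bar\nu_j^2c^{r-2}/2$ for integers $r\ge2$, with $c$ depending on $\nu_0$. By Bernstein's inequality, the average of the centered summands is at most $\bar\nu_j(2L/n_0)^{1/2}+cL/n_0$ in magnitude, except with probability $2/(Nn)$.

The average of the nonnegative variables $X^2$ falls below $\nu_j^2-t$ with probability at most $\exp\{-n_0t^2/(2\mathbb EX^4)\}$. Taking $t=c\tau$ and a union bound gives $\max_j(\nu_j-\hat\nu_j)_+=o_p(1)$. Both claims follow, since $L/n_0\asymp\tau^2$. ∎

### A.3 Proof of Theorem 2

By Lemma 3, $\|\tilde\xi-\xi^*\|_2+\|\tilde w-w^*\|_2=o_p(1)$. Hence $D=o_p(1)$, and (A.4) gives $\|\hat w-w^*\|_2=o_p(1)$. By Condition 1, the conditional variance of $\hat w^T\psi(z;\tilde\xi)-w^{*T}\psi(z;\xi^*)$ is at most

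$$c(\|\hat w-w^*\|_2^2+\|\tilde\xi-\xi^*\|_2^2)=o_p(1).$$

Thus $\nu-\nu^*=o_p(1)$ and $H_n=-n_0^{-1/2}\sum_{i\in I_0}w^{*T}\psi(z_i;\xi^*)+o_p(1)$. Finally, $T_n=o_p(1)$, $n_0/n\to1$, and the auxiliary folds contribute $O_p(\sqrt{m/n})$ to the normalized full sum. ∎

### A.4 Proof of Theorem 3

For the upper bound, use Theorem 1 with $m=\lfloor n/4\rfloor$, $\mathcal F=\mathcal F_1$ and $s_0=s$. By Chebyshev's inequality, $|\hat\theta_j|\pm c(n^{-1/2}+s\log N/n)$ is honest for large $c$.

For the lower bound, we use the following standard fact. Suppose that the target is $0$ under one law and $r$ under every component of a mixture. Let $V$ be the total variation distance between the two resulting laws of the sample. Under the first law, an honest interval contains both $0$ and $r$ with probability at least $1-2\alpha-V-o(1)$. Hence

$$\mathbb E\,{\rm length(CI)}\ge\{1-2\alpha-V-o(1)\}\,r.\tag{A.5}$$

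It is enough to take $k=1$. For larger $k$, append $k-1$ independent coordinates with variances $3,\dots,k+1$ in Example 3. In the other examples, append independent pairs with correlations $1/2+i/(4k)$, $1\le i<k$.

We apply Lemma 4(a) with support size $s-3$, dimension $M\ge N/3$ and $2n\sigma^2\mu^2=\epsilon\log N$, where $\sigma$ will be a constant. The divergence is at most $\exp(3N^{-\epsilon})-1\to0$. Moreover $t=\|\gamma\|_2$ satisfies $t^2\asymp s\log N/n\to0$.

*Example 3.* Let $\eta$ be the first two coordinates of $z$, with $\Omega=\operatorname{diag}(2,1)$ and $\phi=(1,1)$, and let $\zeta$ be the rest. In the basis $e_1,e_2,\gamma/t$, the matrix $\operatorname{Cov}(z)-I$ is

$$\begin{pmatrix}1&0&t\\0&0&t\\t&t&0\end{pmatrix},$$

and it vanishes on the orthogonal complement. Its top eigenvalue $\lambda$ tends to $1$, and its other eigenvalues tend to $0$. The top eigenvector is $s$-sparse, and the last two rows give

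$$|\beta_{1,2}|=t^2|\beta_{1,1}|/(\lambda^2-t^2)\asymp t^2.$$

*Examples 1, 2 and 4.* We take $\operatorname{Cov}(x)=I$ and $\operatorname{Cov}(y)=I$, so that the three examples have the same $A$ and $B$. By symmetry, assume $q\ge p$. Let $\eta=(x_1,x_2,y_1)$, whose only nonzero correlation is $\operatorname{Cov}(x_1,y_1)=1/2$. Let $\phi=(1,1,0)$, and let $\zeta$ be the other responses. The remaining features are independent of everything else. Then $C^*=e_1e_1^T/2+(e_1+e_2)\gamma^T$, and the nonzero block of $C^*C^{*T}$ is

$$\begin{pmatrix}1/4+t^2&t^2\\t^2&t^2\end{pmatrix}.$$

Again $\beta_1$ is $s$-sparse and $|\beta_{1,2}|\asymp t^2$.

In both constructions, $|\beta_{1,2}|$ depends on $\gamma$ only through $t$ and vanishes at $\gamma=0$. Thus (A.5) gives the term $s\log N/n$. For the term $n^{-1/2}$, start from $\gamma=0$ and rotate the first two coordinates through the angle $\kappa/\sqrt n$. The Kullback–Leibler divergence between the samples is $O(\kappa^2)$, so (A.5) applies for small $\kappa$. All the laws used obey the stated restriction on $\operatorname{Cov}(z)-I$. ∎

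### A.5 Proof of Theorem 4

Let $\eta$ be the first three coordinates of $z$, and $\zeta$ the rest. For a rotation $O$ of $\mathbb R^3$ near the identity, use Lemma 4(b) with

$$\Omega=O\operatorname{diag}(3,2,1)O^T,\qquad\phi=O(0,-2,3)^T,$$

and a small fixed $t>0$. Since $\phi\perp Oe_1$, we have $\lambda_1=3$ and $\beta_1=(Oe_1,0)$ for every $\gamma$, including $\gamma=0$. Since $N/n^2\to\infty$, the mixture is within total variation distance $o(1)$ of the law with $\gamma=0$, uniformly in $O$.

We compute $\nu^*$ at $O=I$. The vector $w^*$ has a component $w_1\in\mathbb R^2$ on coordinates 2 and 3, and a component $w_2\in\mathbb R$ along $\gamma/t$. With $a=(1,2)$ and $\phi'=(-2,3)$, these solve

$$\operatorname{diag}(1,2)w_1-t\phi'w_2=a,\qquad2w_2=t\phi'^Tw_1.$$

Hence $w_1=(1-t^2,\,1+3t^2/4)+O(t^4)$ and $w_2=t/2+O(t^3)$. By Gaussianity,

$$\nu^{*2}=3\{3(\|w_1\|_2^2+w_2^2)-a^Tw_1\}=9-\tfrac{15}4t^2+O(t^4).$$

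Fix $t$ so that this number, say $v$, lies in $(1,9)$. The variance $\nu^{*2}$ is continuous in $O$ and does not depend on the direction of $\gamma$.

Suppose that the estimator in the statement exists. For each skew-symmetric $S$, take $O=\exp(S/\sqrt n)$. Then $\sqrt n(\hat\theta-\theta)$ converges to $N(0,v)$ under the mixture, and therefore also under $\gamma=0$. So $\hat\theta$ is a regular estimator in the three-parameter model $\eta\sim N(0,O\operatorname{diag}(3,2,1)O^T)$, with $\zeta$ acting as independent randomization.

The Fisher information in that model is diagonal in the rotation angles. It equals $1/6$ for the $(1,2)$ plane and $4/3$ for the $(1,3)$ plane. The information bound for $\theta$ is thus $6+4\cdot3/4=9$. By the convolution theorem (van der Vaart, 1998, Chapter 8), the limiting variance of a regular estimator is at least this bound. This contradicts $v<9$. ∎

### A.6 Proof of Theorem 5

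Let $t^2=\kappa\min\{1,\varrho,\sqrt p/n\}$ with $\kappa$ small. Define a small angle $\vartheta$ by

$$\sin\vartheta=-\frac{2t^2}{3(1-t^2)},$$

and put $v=(\cos\vartheta,\sin\vartheta)$ and $v_\perp=(-\sin\vartheta,\cos\vartheta)$.

Let $\eta=(x_1,x_2,\varepsilon)\sim N(0,I_4)$, $y=(2x_1,x_2)+\varepsilon$ and $\zeta=(x_3,\dots,x_p)$. Apply Lemma 4(b) with $\phi=(1,0,v_\perp)$. The divergence is $O(\kappa)$. At $\gamma=0$, the coefficient matrix is $C_0=2e_1e_1^T+e_2e_2^T$, so $u_{1,2}=0$.

Now take $\gamma$ in the support of the prior. The error $\varepsilon$ is correlated with $x$ only through $\gamma^T\zeta/t-tx_1$. This variable has variance $1-t^2$ and covariance $tv_\perp$ with $\varepsilon$. Therefore

$$C^*=C_0+\frac{\gamma-t^2e_1}{1-t^2}\,v_\perp^T.$$

It follows that $C^*v=C_0v$ and

$$(C^*v)^TC^*v_\perp=-3\sin\vartheta\cos\vartheta-\frac{2t^2\cos\vartheta}{1-t^2}=0.$$

For small $\kappa$, then, $v$ is the leading right singular vector and $u_1=(2\cos\vartheta,\sin\vartheta,0,\dots,0)$. The law of $(x_1,x_2,y)$ does not depend on $\gamma$, so

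$$|u_1^T\Sigma u_2|=|\operatorname{Cov}(u_1^Tx,v_\perp^Ty)|=3|\sin\vartheta\cos\vartheta|\le\varrho.$$

The spectral restrictions hold because $\Sigma$, $C^*$ and the error covariance change by $O(t)$ in operator norm. Now apply (A.5) with $r=|\sin\vartheta|\asymp t^2$. ∎

### A.7 Proof of Proposition 1

Write $\mathbb E_t$ for expectation given $J_1,\dots,J_{t-1}$. These matrices determine $w_t$.

For (a), note that $m(a-J\bar w)-g_m=\sum_t(J_t-J)w_t$. Each coordinate $X_t$ of a summand is conditionally centered, with bounded sub-exponential norm. Thus $\mathbb E_te^{\pm\tau X_t}\le e^{c'\tau^2}$ for small $\tau$, where $c'$ depends only on $R$. Markov's inequality gives

$$\mathbb P\Big\{\Big|\sum_tX_t\Big|>(c'+3)m\tau\Big\}\le2e^{-3m\tau^2}.$$

A union bound over the coordinates proves (a).

For (b), put $\Phi_t=\sum_j\cosh(\tau g_{t,j})$, $\pi_t=\sinh(\tau g_{t-1})$ and $r_t=a-J_tw_t$. Taylor's theorem gives

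$$\cosh(u+v)\le\cosh u+v\sinh u+\tfrac12v^2e^{|v|}\cosh u.$$

For small $\tau$, $\mathbb E_t(r_{t,j}^2e^{\tau|r_{t,j}|})\le2c'$, after enlarging $c'$. Summing over $j$, and using (3) and $\|\pi_t\|_1\le\Phi_{t-1}$, we obtain

$$\mathbb E_t\Phi_t\le\Phi_{t-1}+\tau\pi_t^T(a-Jw_t)+c'\tau^2\Phi_{t-1}\le e^{(R+c')\tau^2}\Phi_{t-1}.$$

Hence $\mathbb E\Phi_m\le de^{(R+c')m\tau^2}$. Since $\Phi_m\ge\frac12e^{\tau\|g_m\|_\infty}$, Markov's inequality gives

$$\mathbb P\{\|g_m\|_\infty>(R+c'+3)m\tau\}\le2de^{-3m\tau^2}.\qquad∎$$

### A.8 Proof of Proposition 2

Write $\pi=(\delta,\delta_0)$ and $\delta=\sum_it_i\beta_i$, so that $t_i=\beta_i^TB\delta$. Then

$$P^*\pi=\Big(-\sum_{i<k}t_i\beta_i+\delta_0\beta_k+\sum_{i>k}t_i\beta_i,\ t_k\Big).$$

Consequently,

$$\pi^TJ(\xi^*)P^*\pi=\sum_{i\ne k}|\lambda_k-\lambda_i|t_i^2+t_k^2+\delta_0^2\ge K^{-1}\delta^TB\delta+\delta_0^2\ge K^{-2}\|\pi\|_2^2.$$

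The bound on $P^*$ is immediate from (4). By the Cauchy–Schwarz inequality, $\|J(\xi^*)\pi\|_2\ge K^{-2}\|\pi\|_2/\|P^*\|_{\rm op}$, which bounds the inverse. ∎

## B Some key lemmas and their proofs

### B.1 Lemma 1 and its proof

**Lemma 1.** *Assume Condition 1 and $\tau\to0$. Let $\hat G$ average $G(z)$ over at least $m/(2k)$ observations, where $G\in\{A,B\}$.*

*(a) For fixed $u,v$, we have $|u^T(\hat G-G)v|\le c\tau\|u\|_2\|v\|_2$, except with probability $2(Nn)^{-3}$.*

*(b) With probability tending to one, for all $\delta$,*

$$|\delta^T(\hat G-G)\delta|\le c\tau\|\delta\|_1(\|\delta\|_2+\tau\|\delta\|_1).$$

*Proof.* Part (a) is Bernstein's inequality. For (b), take a $1/4$-net of the unit sphere on each support of size $r$. These nets have at most $(9N)^r$ points in total. Apply Bernstein's inequality and a union bound over pairs of net points and over $r\le N$. With probability tending to one,

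$$|u^T(\hat G-G)v|\le c(\sqrt r\,\tau+r\tau^2)$$

for all $r$ and all $r$-sparse unit vectors $u,v$.

Given $\delta\ne0$, take $r=\lceil\|\delta\|_1^2/\|\delta\|_2^2\rceil$. Split $\delta$ into blocks of $r$ coordinates in decreasing order of magnitude. The $\ell_2$ norms of the blocks sum to at most $\|\delta\|_2+\|\delta\|_1/\sqrt r\le2\|\delta\|_2$. Apply the last display to each pair of blocks. ∎

### B.2 Lemma 2 and its proof

**Lemma 2.** *Under Conditions 1–3, $\max_{i\le k}\|b_i-\beta_i\|_2+|\ell-\lambda_k|=o_p(1)$.*

*Proof.* We use induction on $i$. Let

$$A_i=A-3K^2\sum_{j<i}B\beta_j\beta_j^TB,$$

and let $\hat A_i$ be the matrix in the objective of Step 1. The pair $(A_i,B)$ has top eigenpair $(\lambda_i,\beta_i)$ and eigengap at least $1/K$.

By Lemma 1, $\sup_{F\in\mathcal F}|\langle\hat G-G,F\rangle|$ is $O_p(\sqrt{s_0}\tau)$ for $\mathcal F_1$ and $O_p(s_0\tau)$ for $\mathcal F_2$. Both are $o_p(1)$. For $j<i$, the vector $b_j$ is independent of block $i$. Thus $r=\hat Bb_j-B\beta_j$ is the sum of a vector with $\ell_2$ norm $o_p(1)$ and a vector with $\ell_\infty$ norm $O_p(\tau)$. Since $\mathcal F_1\subset\mathcal F_2$,

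$$\sup_{F\in\mathcal F}r^TFr=o_p(1)+O_p(s_0\tau^2)=o_p(1).$$

By the Cauchy–Schwarz inequality for the form $F$, it follows that $\sup_{F\in\mathcal F}|\langle\hat A_i-A_i,F\rangle|=o_p(1)$.

Let $b$ be an $s_0$-sparse approximation of $\beta_i$ from Condition 3. The matrix $bb^T/(b^T\hat Bb)$ is feasible with probability tending to one, and its objective is $\lambda_i+o_p(1)$. Hence $\langle A_i,\hat F\rangle\ge\lambda_i-o_p(1)$ and $\langle B,\hat F\rangle=1+o_p(1)$.

Put $Q=B^{1/2}\hat FB^{1/2}\succeq0$ and $u=B^{1/2}\beta_i$. The eigengap gives

$$0\le K^{-1}(\operatorname{tr}Q-u^TQu)\le\lambda_i\langle B,\hat F\rangle-\langle A_i,\hat F\rangle\le o_p(1).$$

So both $\operatorname{tr}Q$ and $u^TQu$ tend to $1$ in probability. As $Q\succeq0$, this implies $Q-uu^T=o_p(1)$ in trace norm. Hence $\hat F-\beta_i\beta_i^T=o_p(1)$ in trace norm, which gives $\|b_i-\beta_i\|_2=o_p(1)$ and $\langle\hat A,\hat F\rangle=\lambda_i+o_p(1)$. ∎

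### B.3 Lemma 3 and its proof

**Lemma 3.** *Assume Conditions 1–3.*

*(a) With probability tending to one, $\|\tilde\xi-\xi^\circ\|_2\le c\sqrt s\,\tau$ and $\|\tilde\xi-\xi^\circ\|_1\le cs\tau$.*

*(b) If Condition 4 and (7) also hold, then $\|\tilde w-w^*\|_2=o_p(1)$.*

*Proof.* Condition on $I_1$. All bounds below hold with probability tending to one. By (4), $P\pi-\pi$ is a combination of $(b_1,0),\dots,(b_k,0)$ and $(0,1)$, with coefficients bounded by $c\|\pi\|_2$. Therefore

$$|r^TP\pi|\le c\|r\|_*\|\pi\|_1.\tag{B.1}$$

For $|t-\ell|\le\epsilon_0$ and $b\in\{b_k,\beta^\circ\}$, define

$$\hat\Gamma(t,b)=\begin{pmatrix}t\hat B-\hat A&\hat Bb\\b_k^T\hat B&0\end{pmatrix},$$

and let $\Gamma(t,b)$ be the same matrix with $A,B$ in place of $\hat A,\hat B$. By Lemma 2, $\|\Gamma-J(\xi^*)\|_{\rm op}\le K\epsilon_0+o_p(1)$. For small $\epsilon_0$, Proposition 2 then gives $(P\pi)^T\Gamma\pi\ge\|\pi\|_2^2/(2K^2)$.

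Expand $(P\pi)^T(\hat\Gamma-\Gamma)\pi$ with $\pi=(\delta,\delta_0)$. Lemma 1(b) bounds the terms $\delta^T(\hat G-G)\delta$. In every other term, $\hat G-G$ is applied to one of the fixed vectors $b_i,\beta^\circ$, so Lemma 1(a) bounds that term by $c\tau\|\pi\|_1\|\pi\|_2$. Consequently, uniformly in $\pi$ and $t$,

$$(P\pi)^T\hat\Gamma(t,b)\pi\ge\frac{\|\pi\|_2^2}{4K^2}-c\tau^2\|\pi\|_1^2.\tag{B.2}$$

*(a)* Put $\varsigma=b_k^T\hat B\beta^\circ=1+o_p(1)$. Lemma 1(a) and $\omega\le\tau$ give $\|(\lambda_k\hat B-\hat A)\beta^\circ\|_*\le c\tau$ and $\|\hat B\beta^\circ\|_*\le c$. So $\beta^\circ/\varsigma$, together with the grid point nearest to $\lambda_k$, is feasible in (5).

Let $\pi=(\delta,\delta_0)$ with $\delta=\hat b-\beta^\circ/\varsigma$ and $\delta_0=(\tilde\lambda-\lambda_k)/\varsigma$. Minimality of $\|\hat b\|_1$ gives $\|\delta\|_1\le2\sqrt s\|\delta\|_2$, so $\|\pi\|_1\le3\sqrt s\|\pi\|_2$. Moreover,

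$$\hat\Gamma(\tilde\lambda,\beta^\circ)\pi=\big((\tilde\lambda\hat B-\hat A)\hat b-(\lambda_k\hat B-\hat A)\beta^\circ/\varsigma,\ 0\big),$$

whose $\|\cdot\|_*$ norm is at most $c\tau$. By (B.1) and (B.2),

$$\|\pi\|_2^2\le c\sqrt s\,\tau\|\pi\|_2+cs\tau^2\|\pi\|_2^2.$$

Since $s\tau^2\to0$, we get $\|\pi\|_2\le c\sqrt s\,\tau$ and $\|\pi\|_1\le cs\tau$.

It remains to account for the normalization. The vector $\varsigma\hat b$ has $\ell_1$ norm at most $c\sqrt s$ and lies within $c\sqrt s\,\tau$ of $\beta_k$ in $\ell_2$. Lemma 1(b) gives $\varsigma^2\hat b^T\hat B\hat b=1+O(\sqrt s\,\tau)$. Hence $\tilde\beta=\{1+O(\sqrt s\,\tau)\}\varsigma\hat b$, and both bounds follow.

*(b)* Let $w^\circ$ keep the entries of $w^*$ that exceed $\tau$ in magnitude. By (7) and the Cauchy–Schwarz inequality, $\|w^\circ-w^*\|_2+\tau\|w^\circ\|_1\to0$. By Proposition 2, we may choose $c_0\ge\|w^*\|_2$.

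Put $r^\circ=J(b_k,\ell)w^\circ-\nabla f(b_k,\ell)$. Then $\|r^\circ\|_2=o_p(1)$ by Lemma 2, and $(w^\circ,r^\circ)$ is feasible in (6) by Lemma 1(a). Thus $\tau\|\tilde w\|_1+\|\tilde r\|_2=o_p(1)$.

For $\pi=\tilde w-w^\circ$, we have $\|\pi\|_2\le2c_0$, $\tau\|\pi\|_1=o_p(1)$ and

$$\|\hat\Gamma(\ell,b_k)\pi-(\tilde r-r^\circ)\|_*\le2c_1\tau.$$

By (B.1) and (B.2),

$$\|\pi\|_2^2\le c\big(\|\tilde r-r^\circ\|_2+\tau\|\pi\|_1+\tau^2\|\pi\|_1^2\big)=o_p(1).\qquad∎$$

### B.4 Lemma 4 and its proof

**Lemma 4.** *Let $Q_\gamma$ be the centered Gaussian law of $(\eta,\zeta)$ with $\operatorname{Cov}(\eta)=\Omega\succ0$, $\operatorname{Cov}(\zeta)=I_M$ and $\operatorname{Cov}(\eta,\zeta)=\phi\gamma^T$. Put $\sigma^2=\phi^T\Omega^{-1}\phi>0$. For a prior supported on $\sigma\|\gamma\|_2\le1/2$, let $\chi^2$ be the chi-square divergence of the mixture of the laws $Q_\gamma^{\otimes n}$ from $Q_0^{\otimes n}$.*

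*(a) If $\gamma$ equals $\mu>0$ on a uniformly chosen set of $r$ coordinates and vanishes elsewhere, then $\chi^2\le\exp(r^2e^{2n\sigma^2\mu^2}/M)-1$.*

*(b) If $\gamma$ is uniform on $\{\pm t/\sqrt M\}^M$ and $u=n\sigma^2t^2/\sqrt M\le1$, then $\chi^2\le2e^2u$.*

*The total variation distance is at most $\sqrt{\chi^2}/2$.*

*Proof.* Put $\eta_0=\phi^T\Omega^{-1}\eta/\sigma$. The residual $\eta-\eta_0\phi/\sigma$ is independent of $(\eta_0,\zeta)$, and its law does not depend on $\gamma$. Also $\operatorname{Cov}(\zeta,\eta_0)=\sigma\gamma$. By Mehler's formula, the likelihood ratio of one observation is

$$L_\gamma=\sum_{j\ge0}(\sigma\|\gamma\|_2)^j\,{\rm H}_j(\eta_0)\,{\rm H}_j(\gamma^T\zeta/\|\gamma\|_2),$$

where ${\rm H}_j$ are the orthonormal Hermite polynomials. Hence $\mathbb E_0L_\gamma L_{\gamma'}=\sum_j(\sigma^2\gamma^T\gamma')^j$. For independent draws $\gamma,\gamma'$ from the prior,

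$$1+\chi^2=\mathbb E(1-\sigma^2\gamma^T\gamma')^{-n}\le\mathbb E\exp(2n\sigma^2|\gamma^T\gamma'|).$$

In (a), $\gamma^T\gamma'/\mu^2$ is hypergeometric. Its moment generating function is at most that of the binomial law with parameters $r$ and $r/M$, which gives the bound.

In (b), the exponent is $2u|S|$, where $S$ is a normalized Rademacher sum. By convexity, $\mathbb Ee^{2u|S|}-1\le u\,\mathbb Ee^{2|S|}\le2e^2u$.

The last claim is the Cauchy–Schwarz inequality. ∎
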